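# A Sharp Threshold for the Asymptotic Optimality of Mallows-Type Averaging of Additive Spline Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies when Mallows-type averaging of spline fits is asymptotically optimal in an additive model with a fixed number of covariates. The candidates may differ in covariates, degree and resolution (number of knots), with boundedly many candidates at each resolution up to $K=O(n^{1/2})$. Let $l$ be the lowest degree. Under four error moments, a regular design and Hölder smoothness $\alpha\in(1/2,l+1]$, we prove optimality whenever the oracle risk grows faster than $\min\{K,n^{1/(2\alpha+2)}\}$. The candidates may therefore far outnumber the oracle risk. With $\alpha=l+1$, the condition is also necessary for Gaussian errors, a regular random design, a full grid of equally spaced knot sequences, and any fixed additive function of class $C^{l+2}$ that is not a polynomial of degree at most $l$. In that setting, if $K\ge n^{1/(2l+4)}$, no other weight choice has a lower threshold uniformly over nearby functions.

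*Key words and phrases:* Additive model, Asymptotic optimality, Mallows criterion, Model averaging, Regression spline.

## 1. Introduction

An additive model represents a regression function as a sum of univariate functions (Stone, 1985). Fitting it by splines requires a choice of covariates, polynomial degree and number of knots. Model averaging replaces this choice by a convex combination of $M$ candidate fits. Building on Hansen (2007) and Wan et al. (2010), Liao et al. (2023) proposed two Mallows-type weight criteria for this purpose, which define their AMA and AMAH estimators.

Their Theorem 1 states that both estimators are asymptotically optimal: the loss is asymptotically equivalent to that of the best convex combination. Let $R_m$ be the risk of candidate $m$, and $\xi_n$ the smallest risk of a convex combination, neither divided by $n$. The key assumption is that the errors have $4G$ moments and
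$$M\xi_n^{-2G}\sum_{m=1}^M R_m^G\to0.\tag{1.1}$$
If one candidate has risk of order $n$, for instance because it omits a relevant covariate, then (1.1) forces $\xi_n/n^{1/2}\to\infty$. But a well-tuned spline fit to a function of smoothness $\alpha>1/2$ has risk $O(n^{1/(2\alpha+1)})=o(n^{1/2})$. So (1.1) fails whenever both kinds of candidate are present.

Later work leaves this difficulty open. For general least squares candidates, Zhang (2021) obtained optimality under $M^2/\xi_n\to0$, and Peng (2025) gave related risk bounds. For sub-Gaussian errors with known variance, Peng (2026) proved that the excess loss is $O_p(M)$, and that this order is minimax over affine candidates when $M\le n^{1/2}$. If all knot numbers up to the optimal one are tried, however, then $\xi_n=O(M)$ and this bound does not give optimality. Peng et al. (2025) allow many more candidates when they are nested, but spline spaces with different knots are generally not nested. For other work on averaging splines, see Hansen (2014) and Racine et al. (2023).

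We show that, for regular spline families and designs, it suffices that $\xi_n$ outgrow $n^{1/(2\alpha+2)}$. This is polynomially below the minimax risk. Four error moments are enough, and $M$ may be of order $n^{1/2}$.

Under Gaussian errors and stronger regularity conditions, we also prove that the threshold with $\alpha=l+1$ is necessary, and that no other weight choice lowers it uniformly. One consequence is that AMA and AMAH can be polynomially worse than a single candidate when linear and cubic splines are averaged together.

Section 2 gives the sufficient condition, Section 3 shows that it is sharp, and Section 4 concludes. The proofs are in the appendices.

## 2. Model setup and asymptotic optimality

Let
$$Y=\mu+e,\qquad \mu_i=g(x_i)=\sum_{j=1}^d g_j(x_{ij}),\qquad x_i\in[0,1]^d,\quad i=1,\dots,n.\tag{2.1}$$
The design is fixed or conditioned upon. Some $g_j$ may be constant, and some covariates may be absent from every candidate. We identify a function with its vector of values at the design points. The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_{L^2}$ refers to Lebesgue measure. The positive constants $c,C$ may change from line to line.

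Candidate $m$ is a space $V_m$ of functions consisting of an intercept plus one polynomial spline in each of a chosen set of covariates. Its least squares hat matrix is $P_m$, with rank $r_m$. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put
$$P(w)=\sum_m w_mP_m,\qquad \hat\mu(w)=P(w)Y,\qquad L(w)=\|\hat\mu(w)-\mu\|^2,$$
and let $R(w)=EL(w)$ and $\xi_n=\inf_{\mathcal W}R$. With $\hat\sigma^2=\|Y-P_MY\|^2/(n-r_M)$, the two criteria of Liao et al. (2023) are
$$\phi(w)=\|Y-\hat\mu(w)\|^2+2\hat\sigma^2\sum_m w_m\pi_m,\tag{2.2}$$
where $\pi_m=nr_m/(n-r_m)$ for AMA and $\pi_m=r_m$ for AMAH. Throughout, $\hat w$ minimises either criterion over $\mathcal W$. Asymptotic optimality means
$$L(\hat w)\big/\inf_{\mathcal W}L\xrightarrow{p}1.\tag{2.3}$$

We use the following conditions.

**Condition (C.1).** The $e_i$ are independent with mean zero, variance $\sigma^2>0$ and $Ee_i^4\le C$.

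**Condition (C.2).** The number $d$ is fixed, and all degrees lie in a fixed range $[l,\bar l]$ with $l\ge1$. Model $m$ has an integer *resolution* $N_m\le K$ such that all its knot spacings lie in $[c/N_m,C/N_m]$; the intercept-only model has $N_m=1$. At most $C$ models share a resolution. Model $M$ has resolution $K$ and contains every covariate used by any candidate. Finally, $K\to\infty$ and $K^2\le Cn$.

**Condition (C.3).** The $g_j$, which may depend on $n$, have Hölder norms of order $\alpha$ bounded by $C$, where $1/2<\alpha\le l+1$. For integer $\alpha$, this means that the derivative of order $\alpha-1$ is Lipschitz.

**Condition (C.4).** For all $m$ and $h\in V_m$, $cn\|h\|_{L^2}^2\le\|h\|^2\le Cn\|h\|_{L^2}^2$. If model $m$ omits a covariate whose $g_j$ is not constant, then $\|\mu-P_m\mu\|^2\ge cn$.

Condition (C.2) admits all subsets of covariates, all degrees in $[l,\bar l]$ and all common knot numbers up to order $n^{1/2}$ at once. The bound on $K$ is the restriction $r_M^2=O(n)$ of Liao et al. (2023).

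**Remark 1.** Let $g$ be fixed, and let the $x_i$ be i.i.d. with a density bounded away from zero and infinity. Then (C.4) holds almost surely for large $n$. Indeed, a linear space on which $\|h\|_\infty^2\le Cn^{1/2}\|h\|_{L^2}^2$ has dimension $O(n^{1/2})$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the norm equivalence in (C.4) fails on such a space with probability at most $Cn^{1/2}\exp(-cn^{1/2})$. This applies to each $V_m$. It also applies to $V_m+\mathrm{span}(g)$ when $m$ omits a nonconstant component, because the $L^2$ distance from $g$ to $V_m$ is then bounded below. A union bound and the Borel–Cantelli lemma give the claim.

Define
$$T_n=\min\{K,\;n^{1/(2\alpha+2)}\}.$$

**Theorem 1.** *Under Conditions (C.1)–(C.4), for every $\epsilon\in(0,1)$,*
$$(1-\epsilon)\xi_n-O_p(T_n)\le\inf_{\mathcal W}L\le L(\hat w)\le(1+\epsilon)\xi_n+O_p(T_n).\tag{2.4}$$
*The $O_p$ bounds depend only on $\epsilon$ and the constants in the conditions. In particular, AMA and AMAH satisfy (2.3) whenever $\xi_n/T_n\to\infty$.*

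The proof is in Appendix A.2.

**Remark 2.** Suppose some candidate contains the relevant covariates and has resolution of order $n^{1/(2\alpha+1)}$. Then (2.4) gives the minimax order $L(\hat w)=O_p(n^{1/(2\alpha+1)})$ without knowledge of $\alpha$. Moreover, optimality can fail only if, along a subsequence, the loss has the strictly smaller order $O_p(n^{1/(2\alpha+2)})$.

**Remark 3.** Theorem 1 covers the least favourable functions of the Hölder class. Take Gaussian errors, the design of Remark 1 and a nonconstant $g_1$. Add to $g_1$ the usual $k=\lfloor n^{1/(2\alpha+1)}\rfloor$ disjoint smooth bumps of width $1/k$ and height $\pm k^{-\alpha}$. Each has Euclidean norm of order one. By Assouad's lemma (Tsybakov, 2009, Chapter 2), some choice of signs gives $L(\hat w)\ge ck$ with probability at least $c$. Then (2.4) forces $\xi_n\ge ck$, so (2.3) holds. For the full family described after (C.4), this is a case with $\xi_n\asymp n^{1/(2\alpha+1)}$ and $M\asymp n^{1/2}$. Neither (1.1) nor $M/\xi_n\to0$ holds there.

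## 3. Sharpness of the threshold

In this section $p=l+1$ and $\alpha=p$, so that $T_n=\min\{K,n^{1/(2l+4)}\}$.

**Condition (C.5).** The errors are i.i.d. $N(0,\sigma^2)$. The $x_i$ are i.i.d., independent of the errors, with a Lipschitz density bounded away from zero on $[0,1]^d$.

**Condition (C.6).** The function $g$ is fixed, each $g_j$ belongs to $C^{p+1}[0,1]$, and some component, say $g_1$, is not a polynomial of degree at most $l$. For a fixed $N_0$ and every $N_0\le N\le K$, some candidate $m(N)$ has all $d$ covariates, degree $l$ and $N$ equal knot intervals.

Together with (C.2), these conditions imply (C.1), (C.3) and, almost surely, (C.4). All results in this section hold conditionally on almost every design sequence. We write $Z_n\asymp_p a_n$ when both $Z_n/a_n$ and $a_n/Z_n$ are $O_p(1)$.

**Theorem 2.** *Under Conditions (C.2), (C.5) and (C.6), the following hold for AMA and AMAH.*

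*(a) Property (2.3) holds if and only if $\xi_n/T_n\to\infty$.*

*(b) If $\xi_n=O(T_n)$, then $L(\hat w)-\inf_{\mathcal W}L\asymp_pT_n$.*

*(c) If $K\ge cn^{1/(2l+4)}$, then $\xi_n=O(T_n)$, so (2.3) fails.*

The proof is in Appendix A.4. For two common candidate sets, the theorem takes an explicit form.

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If every spline in every candidate has degree $l$ and at most $K$ equal knot intervals, then (2.3) holds if and only if $K=o(n^{1/(2l+4)})$.*

*(b) Let $K\ge n^{1/(2l+4)}$, $\bar l>l$ and $g_j\in C^{\bar l+1}[0,1]$ for all $j$. Suppose a candidate has all covariates, degree $\bar l$ and resolution of order $n^{1/(2\bar l+3)}$. Its loss is $O_p(n^{1/(2\bar l+3)})$, whereas $L(\hat w)\asymp_pn^{1/(2l+4)}$. Hence the ratio in (2.3) diverges.*

The proof is in Appendix A.5.

**Remark 4.** In their Section 4.1, Liao et al. (2023) average over degrees 1, 2, 3 and knot numbers up to about $(2n)^{1/5}$. With equally spaced knots and their independent uniform design, Corollary 1(b) applies. The loss of AMA and AMAH has order $n^{1/6}$, while one cubic candidate has loss $O_p(n^{1/9})$. The factor $n^{1/18}$ grows slowly, so this is compatible with their simulations for $n\le200$.

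The next result shows that changing the criterion cannot lower the threshold in Theorem 1.

**Theorem 3.** *Assume Conditions (C.2), (C.5), (C.6) and $K\ge n^{1/(2l+4)}$. Let $\check w=\check w_n(Y)\in\mathcal W$ be any measurable weight choice, and let $a_0>0$. There are constants $c,C>0$ and additive functions $g^{(n)}\to g$ in $C^p$ such that, when $g^{(n)}$ is the true function,*
$$a_0T_n\le\xi_n\le CT_n\ \text{ for large }n,\qquad \Pr\Big\{L(\check w)>(1+c)\inf_{\mathcal W}L\Big\}\to1.$$

The proof is in Appendix A.6.

## 4. Concluding remarks

For spline families, the optimality condition is governed by the rate at which the biases decay. For smooth functions, that rate is set by the lowest degree in the candidate set, which is why adding low-degree candidates can be harmful.

Theorem 1 uses spline structure and does not replace earlier results for arbitrary hat matrices. We prove sharpness only for $\alpha=l+1$, under the conditions of Section 3. Growing $d$, unrestricted combinations of componentwise knot numbers and autoregressive designs are not covered.

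## References

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quarterly of Applied Mathematics*, 36:293–304.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*; arXiv:1705.10696.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75:1175–1189.

Hansen, B. E. (2014). Nonparametric sieve regression: Least squares, averaging least squares, and cross-validation. In *The Oxford Handbook of Applied Nonparametric and Semiparametric Econometrics and Statistics*. Oxford University Press.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

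Liao, J., Wan, A. T. K., He, S., and Zou, G. (2023). Frequentist model averaging for the nonparametric additive model. *Statistica Sinica*, doi:10.5705/ss.202020.0340.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y., and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*; arXiv:2309.13239.

Racine, J. S., Li, Q., Yu, D., and Zheng, L. (2023). Optimal model averaging of mixed-data kernel-weighted spline regressions. *Journal of Business & Economic Statistics*, 41:1251–1261.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Scott, D. W. (1985). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13:1024–1040.

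Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, 13:689–705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wan, A. T. K., Zhang, X., and Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics*, 156:277–283.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5:302–305.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory*, 37:388–407.

## Appendices

Write $T=T_n$, and take $n$ large. Condition (C.2) gives $r_m\le CN_m$ and $M\le CK\le CT^{\alpha+1}$. Put
$$b_m=(I-P_m)\mu,\quad b(a)=\sum_m a_mb_m,\quad S(w)=\sum_m w_mN_m^{1/2},\quad \Phi(w)=\phi(w)-\|e\|^2.$$
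Then $R(w)=\|b(w)\|^2+\sigma^2\|P(w)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal U$ be the set of models that omit a nonconstant component.

We use the following standard results, with $q\ge2$.

* *Rosenthal's inequality* (Hall and Heyde, 1980, Theorem 2.12). For martingale differences $Z_i$ with conditional variances $v_i$, $E|\sum Z_i|^q\le C_q\{E(\sum v_i)^{q/2}+\sum E|Z_i|^q\}$.
* *Whittle's (1960) inequality.* If $\eta$ has independent centred coordinates bounded by $\tau$, then $E|\eta'A\eta-E\eta'A\eta|^q\le C_q\tau^{2q}\|A\|_F^q$.
* *Gaussian concentration* (Boucheron et al., 2013, Theorem 5.6). A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2\lambda^2)\}$.
* *Spline facts* (Schumaker, 2007, Chapters 4 and 6). For bounded degree and knot spacings of order $1/N$, the B-splines are nonnegative, sum to one, and satisfy $\|\sum\theta_aB_a\|_{L^2}^2\asymp\|\theta\|^2/N$. There is a linear projector $\mathcal P$ onto the spline space with $|\mathcal PF(x_0)|\le C\sup_{|x-x_0|\le C/N}|F(x)|$. Consequently the functions in (C.3) are approximated uniformly within $CN^{-\alpha}$.

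### A.1 Lemmas for Theorem 1 and their proofs

**Lemma 1.** *Under (C.1)–(C.4), for all $w\in\mathcal W$:*

*(a) $(P_m)_{ii}\le CN_m/n$;*

*(b) $S(w)^2\le CR(w)\log T$;*

*(c) $\sum_{m\in\mathcal U}w_m\le Cn^{-1/2}\|b(w)\|$;*

*(d) for $m\notin\mathcal U$, $\|b_m\|\le Cn^{1/2}N_m^{-\alpha}$, and this bound equals $CT(T/N_m)^\alpha$ if $N_m>T$.*

*Proof.* (a) Split $h\in V_m$ into its Lebesgue mean and its centred components, which are orthogonal in $L^2$. The spline facts and (C.4) give $\|h\|_\infty^2\le CN_m\|h\|_{L^2}^2\le CN_m\|h\|^2/n$. Now use $(P_m)_{ii}=\sup_{h\in V_m}h(x_i)^2/\|h\|^2$.

(b) Suppose models $m$ and $k$ share a covariate. Let $B$ and $\tilde B$ be their B-spline design matrices for it. By (C.4), $\|B\|^2\le Cn/N_m$, so $P_m\succeq c(N_m/n)BB'$. The entries of $B'\tilde B$ sum to $n$, and at most $C(N_m+N_k)$ of them are nonzero. By Cauchy–Schwarz,
$$\mathrm{tr}(P_mP_k)\ge c\frac{N_mN_k}{n^2}\|B'\tilde B\|_F^2\ge c\frac{N_mN_k}{N_m+N_k}.$$
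Group the models by covariate set and by the dyadic interval containing $N_m$. There are $O(\log T)$ groups. Within each, including the intercept-only group, $\mathrm{tr}(P_mP_k)\ge c(N_mN_k)^{1/2}$. Across groups the traces are nonnegative. Cauchy–Schwarz over the groups gives (b).

(c) By (C.4), $cn\sum_{\mathcal U}w_m\le\sum_m w_m\|b_m\|^2=\mu'b(w)\le Cn^{1/2}\|b(w)\|$.

(d) The first bound follows from spline approximation. If $N_m>T$, then $T<K$, so $n^{1/2}=T^{\alpha+1}$. ∎

**Lemma 2.** *Assume (C.1)–(C.4). Let $\eta$ have independent centred coordinates with bounded fourth moments. Then*
$$\max_{m,k}\frac{|\eta'P_mP_k\eta-E\eta'P_mP_k\eta|}{N_m^{1/2}+N_k^{1/2}}+\max_{m,k}\frac{|\eta'b_m|+|\eta'P_kb_m|}{n^{1/2}}=O_p(T^{1/10}).$$

*Proof.* Fix $\kappa\ge1$ and $q\ge20(\alpha+1)$. Write $\eta_i1\{|\eta_i|\le\kappa n^{1/4}\}=\bar\eta_i+s_i$, with $E\bar\eta_i=0$ and $s_i$ nonrandom. Then $\eta=\bar\eta+s$ with probability at least $1-C/\kappa^4$. From now on constants may depend on $\kappa$ and $q$. We have
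$$\|s\|\le Cn^{-1/4},\qquad |E\bar\eta_i^2-E\eta_i^2|\le Cn^{-1/2},\qquad E|\bar\eta_i|^q\le Cn^{q/4-1}.$$
Rosenthal's inequality gives
$$E|v'\bar\eta|^q\le C\quad\text{if }\|v\|\le C\text{ and }\|v\|_\infty\le Cn^{-1/4}.\tag{A.1}$$
By Lemma 1(a), $\|P_kx\|_\infty\le Cn^{-1/4}\|x\|$ for every $x$. So (A.1) applies to $n^{-1/2}b_m$ and $n^{-1/2}P_kb_m$.

Let $A=(P_mP_k+P_kP_m)/2$ and $\nu=N_m^{1/2}+N_k^{1/2}\le Cn^{1/4}$. By Lemma 1(a), the rows of $A$ have norm at most $C\nu n^{-1/2}$, and its entries are bounded by $C\nu^2/n$. Hence (A.1) shows that $U_i=\sum_{t<i}A_{it}\bar\eta_t$ satisfies $E|U_i|^q\le C\nu^qn^{-q/2}$. Rosenthal's and Minkowski's inequalities give
$$E\Big|\sum_i\bar\eta_iU_i\Big|^q\le C\nu^q(1+n^{-q/4}).$$
The sum $\sum_iA_{ii}(\bar\eta_i^2-E\bar\eta_i^2)$ has bounded summands and bounded variance, hence a bounded $q$th moment. So does $(As)'\bar\eta$, by (A.1). The terms $s'As$ and $\sum_iA_{ii}(E\bar\eta_i^2-E\eta_i^2)$ are bounded.

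Thus, on the event $\eta=\bar\eta+s$, both maxima run over $O(M^2)$ variables with bounded $q$th moments. They are therefore $O_p(M^{2/q})=O_p(T^{1/10})$. Since $\kappa$ is arbitrary, the lemma follows. ∎

The next lemma bounds an offset process in the sense of Liang et al. (2015). Its proof is a weighted form of Maurey's sampling argument; compare Bellec (2019).

**Lemma 3.** *Assume (C.1)–(C.4). Suppose $E\exp(v'\eta)\le\exp(\tau^2\|v\|^2/2)$ for all $v$. Let $\mathcal Q$ be a finite set of orthogonal projections, and let $\epsilon>0$, $D\ge T$ and $\gamma\ge1$. Let $\Pi$ project onto $\mathrm{span}\{b_m:N_m\le D\}$, a space of dimension at most $CD$. Then*
$$E\max_{Q\in\mathcal Q}\sup_{\|a\|_1\le2}\Big[\eta'Qb(a)-\epsilon\|b(a)\|^2-C\tau\{n(\gamma+\log M)\}^{1/2}\sum_{m\in\mathcal U}|a_m|\Big]$$
$$\le\frac{E\max_Q\|\Pi Q\eta\|^2}{4\epsilon}+C\tau\gamma^{1/2}T\Big(\frac TD\Big)^{\alpha}+\frac{C\tau^2}{\epsilon}\{\log|\mathcal Q|+D\exp(-\gamma)\}.$$

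*Proof.* Put $v_m=(I-\Pi)b_m$ and $v(a)=\sum a_mv_m$. Completing the square gives
$$\eta'Q\Pi b(a)-\epsilon\|\Pi b(a)\|^2\le\|\Pi Q\eta\|^2/(4\epsilon).$$
It remains to treat $v(a)$. Discard the indices with $v_m=0$, so that all remaining ones have $N_m>D$. Set $\gamma_m=\gamma+\log M$ for $m\in\mathcal U$, and $\gamma_m=\gamma+2\log(N_m/D)$ otherwise. By (C.2), $\sum_m\exp(-\gamma_m)\le CD\exp(-\gamma)$.

Let $\lambda=2\epsilon/\tau^2$ and $t_m=\tau\gamma_m^{1/2}/(\epsilon\|v_m\|)$. For an integer vector $k$, put $v^k=\sum k_mt_mv_m$, and define
$$Z=\max_Q\sup_k\Big\{\eta'Qv^k-\epsilon\|v^k\|^2-\lambda^{-1}\sum_m|k_m|\gamma_m\Big\}.$$
For each fixed $v$, $E\exp\{\lambda(\eta'Qv-\epsilon\|v\|^2)\}\le1$. Summing over $Q$ and $k$ and applying Jensen's inequality,
$$\lambda EZ\le\log|\mathcal Q|+4\sum_m\exp(-\gamma_m).$$

Given $a$, draw the $k_m$ independently, with the sign of $a_m$ and with $|k_m|$ Poisson of mean $|a_m|/t_m$. Then $v^k$ has mean $v(a)$, and $\|v^k\|^2$ has mean $\|v(a)\|^2+\sum|a_m|t_m\|v_m\|^2$. Averaging over $k$ in the definition of $Z$ yields, simultaneously for all $a$ and $Q$,
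$$\eta'Qv(a)-\epsilon\|v(a)\|^2\le Z+\tfrac32\tau\sum_m|a_m|\,\|v_m\|\gamma_m^{1/2}.$$
For $m\in\mathcal U$, use $\|v_m\|\le Cn^{1/2}$. For the other $m$, Lemma 1(d) gives $\|v_m\|\gamma_m^{1/2}\le C\gamma^{1/2}T(T/D)^\alpha$. ∎

### A.2 Proof of Theorem 1

*Step 1: expansions.* We have
$$(n-r_M)\hat\sigma^2=\|e\|^2-e'P_Me+2e'b_M+\|b_M\|^2,$$
so $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})+O(\|b_M\|^2/n)$. If $M\notin\mathcal U$, then $K|\hat\sigma^2-\sigma^2|=O_p(1+K^{1-2\alpha})=O_p(1)$. If $M\in\mathcal U$, every model is in $\mathcal U$. Lemma 1(c) then gives $\xi_n\ge cn$, so $K|\hat\sigma^2-\sigma^2|=o_p(\xi_n)$. Also $0\le\pi_m-r_m\le C$.

By Lemmas 2 and 1(b), the centred versions of $e'P(w)e$ and $e'P(w)^2e$ are bounded by $O_p(T^{1/10})S(w)=o_p(1)\{R(w)+T\}$. Expanding the squares therefore gives
$$L(w)=R(w)-2e'P(w)b(w)+o_p(1)\{R(w)+T\},\tag{A.2}$$
$$\Phi(w)=L(w)+2e'b(w)+o_p(1)\{R(w)+T\},\tag{A.3}$$
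with the $o_p(1)$ terms uniform in $w$. We claim that, for each $\epsilon>0$,
$$\sup_{\mathcal W}\{|e'b(w)|+|e'P(w)b(w)|-\epsilon R(w)\}\le O_p(T).\tag{A.4}$$

*Step 2: models in $\mathcal U$.* By Lemmas 2 and 1(c), the part of $b(w)$ coming from $\mathcal U$ contributes at most $O_p(T^{1/10})\|b(w)\|=o_p(1)\{R(w)+T\}$ to the two inner products. Its norm is at most $C\|b(w)\|$. We may therefore replace $b(w)$ in (A.4) by $b(a)$, where $a_m=w_m1\{m\notin\mathcal U\}$ and $\|b(a)\|^2\le CR(w)$.

*Step 3: the term $e'b(a)$.* Write $e=\sum_{j\ge0}e^{(j)}$. Here $e_i^{(0)}$ is the centred version of $e_i1\{|e_i|\le1\}$, and for $j\ge1$, $e^{(j)}_i$ is that of $e_i1\{2^{j-1}<|e_i|\le2^j\}$. The coordinates of $e^{(j)}$ have variance at most $C4^{-j}$. By Hoeffding's lemma, Lemma 3 applies to $e^{(j)}$ with $\tau=2^j$.

Since $\alpha>1/2$, we can fix $\vartheta\in(1/\alpha,2)$. Use Lemma 3 with $\mathcal Q=\{I\}$ and
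$$D_j=2^{\vartheta j}T,\qquad\gamma_j=1+4j,\qquad\epsilon_j=\epsilon/\{2(j+1)^2\}.$$
Its right side is at most
$$C_\epsilon T(j+1)^2\{2^{(\vartheta-2)j}+2^{(1-\alpha\vartheta)j}+2^{-j}\},$$
which is summable in $j$. The suprema are nonnegative and $\sum\epsilon_j\le\epsilon$. Hence $E\sup_a\{|e'b(a)|-\epsilon\|b(a)\|^2\}\le C_\epsilon T$, where $a$ ranges over vectors vanishing on $\mathcal U$ with $\|a\|_1\le1$.

*Step 4: the term $e'P(w)b(a)$.* For the levels with $2^j\le T^{1/10}$, use $|e^{(j)\prime}P(w)b(a)|\le\max_k|e^{(j)\prime}P_kb(a)|$, and repeat Step 3 with $\mathcal Q=\{P_1,\dots,P_M\}$. Whittle's inequality with large $q$ gives
$$E\max_k\|\Pi P_ke^{(j)}\|^2\le C4^{-j}D_j+C4^jT^{1/10}D_j^{1/2}.$$
The bound at level $j$ thus increases by at most
$$C_\epsilon(j+1)^24^j(T^{1/10}D_j^{1/2}+\log M)\le C_\epsilon(j+1)^2T^{9/10}.$$
These increases sum to $o(T)$.

Let $\eta$ be the sum of the remaining levels. Its coordinates have variance at most $CT^{-1/5}$ and bounded fourth moments. By Lemma 2,
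$$\|P(w)\eta\|^2\le CT^{-1/5}R(w)+O_p(T^{1/10})S(w)=o_p(1)\{R(w)+T\}.$$
Cauchy–Schwarz gives $|\eta'P(w)b(a)|=o_p(1)\{R(w)+T\}$. Since $\epsilon$ is arbitrary, (A.4) follows.

*Step 5: conclusion.* By (A.2)–(A.4), for each $\epsilon\in(0,1)$ there is $Z=O_p(T)$ such that
$$|L(w)-R(w)|+|\Phi(w)-R(w)|\le\epsilon R(w)+Z\quad\text{for all }w\in\mathcal W.$$
Comparing $\hat w$ with a minimiser of $R$ gives
$$(1-\epsilon)R(\hat w)\le(1+\epsilon)\xi_n+2Z.\tag{A.5}$$
Also $\inf L\ge(1-\epsilon)\xi_n-Z$ and $L(\hat w)\le(1+\epsilon)R(\hat w)+Z$. Rescaling $\epsilon$ proves (2.4). If $T=o(\xi_n)$, both losses equal $\xi_n\{1+o_p(1)\}$, which gives (2.3). ∎

### A.3 Lemmas for Section 3 and their proofs

Assume (C.2), (C.5) and (C.6). Put $J=\lfloor T/2\rfloor$ and $\mathcal N=\{J+1,\dots,2J\}$, and define
$$\beta=n^{1/2}J^{-p}\ge T,\qquad u_N=b_{m(N)}/\beta\quad(N\in\mathcal N).$$
Choose a nonzero smooth $\chi\ge0$ supported in a closed subinterval of $(0,1)$ on which $g_1^{(p)}$ does not vanish. Let $\psi_N(x)=\chi(x)\cos(2\pi Nx-p\pi/2)$, regarded as a function of the first covariate.

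The Bernoulli expansion of the spline bias in the next proof goes back to Barrow and Smith (1978). Cancellation of oscillating biases across grids is familiar from averaged shifted histograms (Scott, 1985).

**Lemma 4.** *Almost surely, for large $n$, the matrices with columns $(u_N)_{N\in\mathcal N}$ and $(n^{-1/2}\psi_N)_{J<N\le n^{1/4}}$ have operator norm at most $C$ and column norms at least $c$. Moreover, $n^{-1/2}|\psi_N'u_N|\ge c$ for $N\in\mathcal N$.*

*Proof.* Let $\omega$ be the 1-periodic extension of the $p$th Bernoulli polynomial divided by $p!$. It belongs to $C^{p-2}(\mathbb R)$, and
$$\omega(x)=-2\sum_{k\ge1}(2\pi k)^{-p}\cos(2\pi kx-p\pi/2).$$
Let $\rho_N$ be the additive function with components $g_j^{(p)}(x)\omega(Nx)$.

Consider the products $\rho_N\rho_{N'}$, $\psi_N\psi_{N'}$, $\psi_N\rho_N$ and $\rho_NB$ for $N,N'\le n^{1/4}$. Here $B$ is a degree-$l$ B-spline on $N$ equal intervals in one covariate. By Hoeffding's inequality and Borel–Cantelli, all their sample means are eventually within $\delta_n=n^{-1/2}\log n$ of their expectations.

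For each fixed $k$, the cosines of frequencies $kN$ are orthogonal for different $N$. Since $p\ge2$,
$$\Big\|\sum_Na_N\rho_N\Big\|_{L^2}\le C\sum_kk^{-p}\|a\|\le C\|a\|.$$
The same bound holds for the $\psi_N$. As $n^{1/4}\delta_n\to0$, the matrices $(n^{-1/2}\rho_N)$ and $(n^{-1/2}\psi_N)$ have bounded operator norm. By the Riemann–Lebesgue lemma,
$$E(\psi_N\rho_N)\to-(2\pi)^{-p}E(\chi g_1^{(p)})\ne0.$$
So $|\psi_N'\rho_N|\ge cn$, and hence $\|\psi_N\|^2\ge cn$, for $J<N\le n^{1/4}$. It now suffices to prove
$$\|N^pb_{m(N)}-\rho_N\|^2\le Cn/N\qquad(N\in\mathcal N).\tag{A.6}$$
Indeed, after division by $n^{1/2}$, these remainders have norms tending to zero and form a matrix of bounded Frobenius norm.

Fix $j$, and let $F(x)=g_j(x)-N^{-p}g_j^{(p)}(x)\omega(Nx)$. Replacing $g_j$ by its Taylor polynomial of degree $p$ at $x_0$ gives a function $F_0$. We have $|F-F_0|\le CN^{-p-1}$ within distance $C/N$ of $x_0$. The terms of degree $p$ in $F_0$ cancel, so $F_0$ is a spline of degree $l$ on $N$ equal intervals. Hence $\mathcal PF_0=F_0$ and $\|F-\mathcal PF\|_\infty\le CN^{-p-1}$. Summing over $j$,
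$$\|N^pb_{m(N)}-(I-P_{m(N)})\rho_N\|\le Cn^{1/2}/N.$$

It remains to bound $P_{m(N)}\rho_N$. For each of the boundedly many boundary B-splines, $E(\rho_NB)=O(N^{-1})$. For an interior B-spline in covariate $j$, $E(\rho_NB)=O(N^{-2})$, for the following two reasons.

* For component $j$ of $\rho_N$, we have $\int B(x)\omega(Nx)\,dx=0$, because the translates of $B$ by multiples of $1/N$ sum to one. The remaining Lipschitz factor varies by $O(N^{-1})$ on the support of $B$.
* For any other component, first integrate the mean-zero function $\omega(N\cdot)$ against its Lipschitz factor, which gives $O(N^{-1})$. Then use $\int B=O(N^{-1})$.

Each $h\in V_{m(N)}$ has a B-spline representation whose coefficients satisfy $\|\theta\|^2\le CN\|h\|_{L^2}^2\le CN\|h\|^2/n$. Therefore, since $N\le n^{1/6}$,
$$\|P_{m(N)}\rho_N\|^2\le CnN\sum_B(n^{-1}\rho_N'B)^2\le CnN(N^{-2}+N^{-3}+N\delta_n^2)\le Cn/N.$$
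This proves (A.6). ∎

For $\mathcal I\subset\mathcal N$ and $w\in\mathcal W$, form $w^{\mathcal I}\in\mathcal W$ by multiplying $w$ by $1-|\mathcal I|/\beta$ and adding weight $1/\beta$ to each $m(N)$ with $N\in\mathcal I$.

**Lemma 5.** *Fix $C_0$. The constants below may depend on it.*

*(a) Let $\mu^*\in\mathbb R^n$. Suppose $\delta=\hat\mu(w)-\mu^*$ and all $\zeta_N=P_{m(N)}Y-\mu^*+\beta u_N$, $N\in\mathcal N$, have squared norm at most $C_0T$. Then, for all $\mathcal I$,*
$$\|\hat\mu(w^{\mathcal I})-\mu^*\|^2\le\|\delta\|^2-\sum_{N\in\mathcal I}(2u_N'\delta-C).$$

*(b) Let $h$ be nonrandom with $\|h\|^2\le C_0T$. Let $z$ be centred Gaussian with covariance at most $C_0I$, and with $\mathrm{Var}(u_N'z)\ge1/C_0$ for at least half of the $N\in\mathcal N$. Then, with probability at least $1-C/T$,*
$$\sum_{N\in\mathcal N}\{2u_N'(h+z)-C_0\}_+\ge cT.$$

*Proof.* (a) We have
$$\hat\mu(w^{\mathcal I})-\mu^*=\delta-\sum_{\mathcal I}u_N+\beta^{-1}\sum_{\mathcal I}(\zeta_N-\delta).$$
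By Lemma 4, the second term has norm at most $C|\mathcal I|^{1/2}$. The third has norm at most $C|\mathcal I|T^{-1/2}$. Expand the square and use $|\mathcal I|\le T$.

(b) By Lemma 4, $\sum(u_N'h)^2\le CT$, so $|u_N'h|\le C$ for all but $J/4$ indices. At least $J/4$ summands therefore have expectation at least $c$. The sum is $CT^{1/2}$-Lipschitz in $z$, so Gaussian concentration completes the proof. ∎

### A.4 Proof of Theorem 2

For (c), give equal weights to the models $m(N)$, $N\in\mathcal N$. Lemma 4 yields
$$\xi_n\le C\beta^2/J+CT\le C(nT^{-2p-1}+T)=O(T).$$
Sufficiency in (a) is Theorem 1. Necessity follows from (b), applied along a subsequence on which $\xi_n=O(T)$, since $\inf L=O_p(T)$ there.

It remains to prove (b). Let $\xi_n=O(T)$ and $\Delta=L(\hat w)-\inf L$. Theorem 1 gives $\Delta=O_p(T)$. For the lower bound, we estimate $\inf L+\inf\Phi$ from both sides.

*Step 1: an upper estimate.* Let $w^0$ minimise $R$, and put $\delta=P(w^0)e-b(w^0)$. Both $e'b(w^0)$ and $e'P(w^0)b(w^0)$ are $O_p(T^{1/2})$, so $L(w^0)=\xi_n+o_p(T)$ by (A.2). By Lemma 2, $\max_{\mathcal N}\|P_{m(N)}e\|^2\le CT$ with probability tending to one. Thus Lemma 5(a) applies with $\mu^*=\mu$ and $w=w^0$.

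The perturbed weights have bias $(1-|\mathcal I|/\beta)b(w^0)+\sum_{\mathcal I}u_N$ and risk at most $CT$. Use (A.3), and choose $\mathcal I$ separately for $L$ and for $\Phi$. This gives
$$\inf L+\inf\Phi\le2\xi_n-\sum_{\mathcal N}(2u_N'\delta-C)_+-\sum_{\mathcal N}\{2u_N'(\delta-e)-C\}_++o_p(T).$$
For each $N$, $\|P(w^0)u_N\|+\|\{I-P(w^0)\}u_N\|\ge\|u_N\|\ge c$. So Lemma 5(b), with $h=-b(w^0)$, applies to at least one of the two sums. For some $c_1>0$, with probability tending to one,
$$\inf L+\inf\Phi\le2\xi_n-c_1T.\tag{A.7}$$

*Step 2: freezing the hat matrix.* By (A.5), $R(\hat w)=O_p(T)$. Fix a large $C_1$, and let $\mathcal W_1=\{w\in\mathcal W:R(w)\le C_1T\}$. On this set, $S(w)\le S_*=C(T\log T)^{1/2}$.

We use Maurey's argument again. The matrix $P(w)$ is the mean of a random matrix that equals $S_*N_m^{-1/2}P_m$ with probability $w_mN_m^{1/2}/S_*$, and zero otherwise. Some average of $k=\lceil\log^2T\rceil$ independent copies is within Frobenius distance $CS_*k^{-1/2}=o(T^{1/2})$ of $P(w)$. There are at most $(M+1)^k$ such averages. The balls around them give a cover of $\mathcal W_1$ by $\exp\{O(\log^3T)\}$ nonrandom compact convex sets $\mathcal V\subset\mathcal W_1$.

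Choose a point $w_{\mathcal V}$ in each set, and let $A=P(w_{\mathcal V})$, so that $0\preceq A\preceq I$. By Lemma 2, uniformly over all $\mathcal V$ and $w\in\mathcal V$,
$$\|\{P(w)-A\}e\|^2\le\sigma^2\|P(w)-A\|_F^2+O_p(T^{1/10})S_*=o_p(T).$$
Put $z_1=Ae$ and $z_2=-(I-A)e$. With the same uniformity, (A.2) and (A.3) become
$$L(w)=R(w)-2z_1'b(w)+o_p(T),\qquad\Phi(w)=R(w)-2z_2'b(w)+o_p(T).\tag{A.8}$$

*Step 3: a Gaussian comparison.* Define
$$H(z)=\max_{w\in\mathcal V}\{2z'b(w)-R(w)\}.$$
This function is convex and $CT^{1/2}$-Lipschitz. If $w^*$ attains $H(z)$, first-order optimality on the convex set $\mathcal V$ gives
$$2z'b(w)-R(w)\le H(z)-\|b(w-w^*)\|^2\qquad(w\in\mathcal V).$$
Let $\tilde e$ be an independent copy of $e$, and fix $t\in(0,1)$. For nonrandom $z$, it follows that
$$EH(z+t\tilde e)-H(z)\le E\sup_{w\in\mathcal V}\{2t\tilde e'b(w-w^*)-\|b(w-w^*)\|^2\}\le Ct^{3/2}T+o(T).$$
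The last inequality is Lemma 3 with $\eta=2t\tilde e$, $\mathcal Q=\{I\}$, $\epsilon=\gamma=1$ and $D=t^{-1/2}T$. The term involving $\mathcal U$ is $O\{(T\log T)^{1/2}\}$ by Lemma 1(c). The constant $C$ does not depend on $t$.

Let $(i,j)$ be $(1,2)$ or $(2,1)$. Since $A(I-A)\succeq0$, the covariance of $z_i+tz_j$ is dominated by that of $z_i+t\tilde e$. Jensen's inequality therefore gives
$$EH(z_i+tz_j)\le EH(z_i+t\tilde e)\le EH(z_i)+Ct^{3/2}T+o(T).$$
By Gaussian concentration and a union bound, all $H(z_i)$ and $H(z_i+tz_j)$ are within $O_p\{(T\log^3T)^{1/2}\}$ of their means. Hence, uniformly over $\mathcal V$,
$$H(z_i+tz_j)\le H(z_i)+Ct^{3/2}T+o_p(T).\tag{A.9}$$

*Step 4: a lower estimate.* On the event $\hat w\in\mathcal W_1$, take a set $\mathcal V$ containing $\hat w$. This weight minimises $\Phi$ and is within $\Delta$ of minimising $L$. By (A.8),
$$2z_i'b(\hat w)-R(\hat w)\ge H(z_i)-\Delta-o_p(T),\qquad i=1,2.$$
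Bounding the maximum $H(z_i+tz_j)$ below by its objective at $\hat w$ and using (A.9) gives
$$2z_j'b(\hat w)\le\Delta/t+Ct^{1/2}T+o_p(T),\qquad j=1,2.$$
By (A.8) and $R(\hat w)\ge\xi_n$,
$$\inf L+\inf\Phi=L(\hat w)+\Phi(\hat w)-\Delta\ge2\xi_n-3\Delta/t-Ct^{1/2}T-o_p(T).$$
Choose $t$ with $Ct^{1/2}\le c_1/2$. Comparison with (A.7) shows that
$$\Pr\{\hat w\in\mathcal W_1,\ \Delta<c_1tT/12\}\to0.$$
Since $\limsup_n\Pr(\hat w\notin\mathcal W_1)\to0$ as $C_1\to\infty$, part (b) follows. ∎

### A.5 Proof of Corollary 1

(a) Necessity follows from Theorem 2(c) along a subsequence. For sufficiency, let $K=o(n^{1/(2p+2)})$. Partition $[0,1]$ by all fractions with denominator at most $K$. The resulting intervals have lengths between $K^{-2}$ and $K^{-1}$. Let $V$ consist of the additive functions whose components are piecewise polynomials of degree at most $l$ on this partition. It contains every $V_m$.

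Fix a rational $a/q\in(0,1)$ with $g_1^{(p)}(a/q)\ne0$. No partition point lies in $(a/q,\,a/q+1/(qK))$. Taylor expansion on that interval gives
$$\|g-h\|_{L^2}\ge cK^{-p-1/2}\qquad\text{for all }h\in V.$$
Some $h_0\in V$ has $\|g-h_0\|_\infty\le CK^{-p}$, and $\|h-h_0\|_\infty\le CK\|h-h_0\|_{L^2}$. Together these bounds give $\|f\|_\infty^2\le CK^3\|f\|_{L^2}^2$ on $V+\mathrm{span}(g)$. Since $K^3\le n^{1/2}$, the norm equivalence of Remark 1 applies. Thus $\xi_n/K\ge cnK^{-2p-2}\to\infty$, and Theorem 1 gives (2.3).

(b) A candidate with all covariates, degree $\bar l$ and resolution $N$ has risk $O(nN^{-2\bar l-2}+N)$. The order of $L(\hat w)$ follows from (2.4) and Theorem 2(b) and (c). ∎

### A.6 Proof of Theorem 3

Here $n^{1/2}=T^{p+1}$. The vectors $\mu$, $u_N$ and the risk minimiser $w^0$ continue to refer to $g$. By Theorem 2(c), $R(w^0)=O(T)$.

Fix an integer $k\ge2$. Let $\Psi$ have columns $n^{-1/2}\psi_N$ for $J<N\le kJ$. Draw $\theta\sim N(0,I)$ independently of $e$, and set
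$$g_\theta=g+n^{-1/2}\sum_N\theta_N\psi_N,\qquad\mu_\theta=\mu+\Psi\theta,\qquad Y=\mu_\theta+e.$$
Write $L_\theta$ for the loss under $g_\theta$.

*The perturbation is small in $C^p$.* Let $f$ be a derivative of $\sum\theta_N\psi_N$ of order at most $p$, and let $\dot f$ be its derivative. At each point, $f$ and $\dot f$ are centred Gaussian with standard deviations $O(T^{p+1/2})$ and $O(T^{p+3/2})$. Since $f(0)=0$,
$$E\|f\|_\infty^4\le4\int_0^1E|f^3\dot f|=O(T^{4p+3})=o(n^2).$$
Hence $g_\theta\to g$ in $C^p$ in probability.

*The posterior.* We have $\mu_\theta=E(\mu_\theta\mid Y)-z$, where $z\sim N(0,\Gamma)$ is independent of $Y$ and
$$\Gamma=\Psi(I+\Psi'\Psi/\sigma^2)^{-1}\Psi'.$$
By Lemma 4, $c\Psi\Psi'\preceq\Gamma\preceq\sigma^2I$. It follows that $\mathrm{tr}\,\Gamma\ge ckT$ and $\mathrm{Var}(u_N'z)\ge c$ for $N\in\mathcal N$, with $c$ free of $k$.

Every estimation error has the form $h(Y)+z$. Given $Y$, its squared norm has mean $\|h(Y)\|^2+\mathrm{tr}\,\Gamma$, and variance at most $4\sigma^2$ times that mean. By Chebyshev's inequality,
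$$\Pr\{L_\theta(\hat w)\ge c_2kT\}\to1,\tag{A.10}$$
with $c_2$ free of $k$.

*The excess loss of $\check w$.* In this part constants may depend on $k$. Let
$$\zeta_N=P_{m(N)}e-(I-P_{m(N)})\Psi\theta.$$
With probability tending to one, $\|\Psi\theta\|^2$, $\|z\|^2$, $L_\theta(w^0)$ and $\max_{\mathcal N}\|\zeta_N\|^2$ are all at most $C_2T$.

Put $\delta=\hat\mu(\check w)-\mu_\theta=h(Y)+z$. If $\|\delta\|^2>(C_2+1)T$, comparison with $w^0$ shows that the excess loss exceeds $T$. Otherwise $\|h(Y)\|^2\le CT$, and Lemma 5(a) with $\mu^*=\mu_\theta$ gives
$$L_\theta(\check w)-\inf L_\theta\ge\sum_{\mathcal N}[2u_N'\{h(Y)+z\}-C]_+.$$
Apply Lemma 5(b) conditionally on each $Y$ with $\|h(Y)\|^2\le CT$. The excess loss is thus at least $cT$ with probability tending to one. Since $\inf L_\theta\le C_2T$,
$$\Pr\{L_\theta(\check w)>(1+c)\inf L_\theta\}\to1.\tag{A.11}$$

*Choice of a sequence.* By Markov's inequality, the probabilities in (A.10) and (A.11) conditional on $\theta$ tend to one in probability. So there are nonrandom $\theta_n$ along which both tend to one, with $\|\Psi\theta_n\|^2\le C_2T$ and $g^{(n)}=g_{\theta_n}\to g$ in $C^p$. Evaluating the risk under $g^{(n)}$ at $w^0$ gives $\xi_n\le CT$.

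For large $n$, $g^{(n)}$ satisfies (C.3) and (C.4) with constants free of $k$. By Theorem 1, $L(\hat w)\le2\xi_n+C_3T$ with probability at least $1/2$, where $C_3$ is free of $k$. Together with (A.10), this gives $\xi_n\ge(c_2k-C_3)T/2$ for large $n$. Choosing $k$ with $c_2k-C_3\ge2a_0$ completes the proof. ∎
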